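# Asymptotically Optimal Shell Bounds by Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

A shell bound converts the histogram of training errors over a hypothesis set into a guarantee on true error. We determine the asymptotically best such guarantee when the learner may output any classifier. For binary labels, i.i.d. examples and a finite hypothesis set $H$, it is the largest rate of label noise that could have produced the histogram, and it has an explicit formula.

A weighted vote achieves this value. Conversely, for every histogram there is a problem with nearly the same histogram on which no classifier does better. On $m$ examples, the two results agree up to a polynomial factor in the counts and a shift in error rates of $m^{-1/4}$ times logarithmic factors. They agree exactly in the limit $m\to\infty$ with $\ln|H|=O(m)$.

## 1 Introduction

Evaluating every hypothesis in a finite set $H$ on $m$ examples tells us how many hypotheses have each training error. Shell bounds [10, 11] use this histogram to certify a member of $H$. Langford [10] asked how tight a bound computed from the histogram can be, and proved a lower bound using hypotheses that err independently. That construction limits what can be certified about a selected hypothesis. It does not limit prediction, because many independent hypotheses that are better than chance form an excellent majority vote.

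We answer the question for learners that may output *any* binary classifier. Suppose that about $e^{ms(r)}$ hypotheses have training error $r$, and put

$$I_\nu(r)=r\ln\frac r\nu+(2\nu-r)\ln\frac{2\nu-r}{\nu},\qquad 0\le r\le2\nu .$$

As $m\to\infty$, the smallest true error that can be guaranteed is the supremum of those $\nu\le\frac12$ for which

$$s(r)+I_\nu(r)\ \ge\ s(q)+I_\nu(q)\qquad\text{whenever }0\le q\le r\le 2\nu-q\tag{1}$$

holds both for $s$ and for its mirror image $s(1-\cdot)$.

To interpret (1), imagine that a fraction $2\nu$ of the labels are coin flips. A hypothesis that is right on all other examples has training error $r$ with probability about $e^{-mI_\nu(r)}$. Any hypothesis with training error $q<\nu$ has been lucky, and should have less lucky companions all the way up to $2\nu-q$. Condition (1) says that these companions are present. Our main theorem says that if any shell is short of companions, the same sample yields a classifier with error below $\nu$. In particular, the *worst* hypotheses carry information about how well we can predict.

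The result draws on two lines of work. The first begins with Haussler, Kearns, Seung and Tishby [5], who bound learning curves using the number of hypotheses at each true error. Shell bounds made their analysis observable. Catoni's localized bounds [1], Maurer's bounds for the Gibbs algorithm [13], and the zoom correction of Zrnic and Fithian [18] also use the distribution of observed scores. These bounds concern a selected or randomly drawn hypothesis. Section 4.2 gives a histogram for which no such guarantee can be below $1/10$, while ours is $1/18$.

The second line is prediction with expert advice. Vovk [16] and Cesa-Bianchi et al. [2] analyze exponentially weighted votes, and the latter prove lower bounds from random labels and random experts. These are our closest antecedents: Lemma 2.1 extends their potential argument, and Theorem 3.1 adapts their construction. Their guarantees charge for the size of all of $H$. Other results on unrestricted prediction use information absent from the histogram, such as pairwise disagreement [9] or VC dimension [12].

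Our argument first builds a vote that changes the temperature of one example at a time. It pays only for the ratio of two partition functions, and one of the temperatures may be negative. Partition functions see only the concave hull of $s$, so we then apply this step inside small blocks of the sample. If no candidate subset of $H$ supports a good vote, we can move from shell $q$ to shell $r$, block by block, while the number of hypotheses grows as (1) requires.

The remaining sections:

1. Prove the voting shell bound.
2. Prove a lower bound for every histogram and every classifier.
3. Work out examples and the exact limit.

## 2 The Voting Shell Bound

The sample $S$ consists of $m$ independent draws from an unknown distribution $D$ on $X\times\{0,1\}$. We write $e(h)$ for true error and $\hat e_S(h)$ for training error. The set $H$ is finite and nonempty, and $\bar H=\{1-h:h\in H\}$. A *vote* is a classifier

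$$x\mapsto\mathbf 1\Big[\sum_h w(h)h(x)>\theta\Big],$$

where $w$ is a probability distribution on $H$ or on $\bar H$, and $\theta$ is real. The two constant classifiers are votes.

A *histogram* is a nonzero function $c$ from $\{0,\frac1m,\dots,1\}$ to the nonnegative integers. Its mirror image is $\bar c(r)=c(1-r)$. We write $c[a,b]$ for the total count in an interval, and $c[r\pm\epsilon]$ for $c[r-\epsilon,r+\epsilon]$. The observed histogram is

$$c_S(r)=|\{h\in H:\hat e_S(h)=r\}| .$$

We use standard tail bounds [6, 14]. Each of the following deviates from its mean by more than $t$, in a given direction, with probability at most $e^{-2nt^2}$:

- an average of $n$ variables in $[0,1]$ that are independent, or sampled without replacement, or have a fixed conditional mean given their predecessors;
- a function of $n$ independent variables that changes by at most $1/n$ when one variable changes.

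We first prove a bound in terms of expectations under $D$, and then make it observable.

### 2.1 A bound that depends on the learning distribution

Let $G$ be a nonempty finite set of hypotheses, and let $K_T(h)$ be the number of errors of $h$ on a sample $T$. Define

$$Z_\gamma(G,T)=\sum_{h\in G}e^{-\gamma K_T(h)},\qquad \kappa(\alpha,\beta)=\ln\frac{1+e^{-\alpha}}{1+e^{-\beta}} .$$

Call $(\alpha,\beta)$ *admissible* if $-\beta\le\alpha<\beta$.

**Lemma 2.1** *(Two temperatures) For every $G$, every $n\ge1$ and every admissible $(\alpha,\beta)$, there is a randomized algorithm that maps $T\sim D^n$ to a vote $f$ over $G$ such that, for all $D$,*

$$E\,e(f)\le\frac{E\ln\big(Z_\alpha(G,T)/Z_\beta(G,T)\big)}{2n\,\kappa(\alpha,\beta)} .$$

The case $\alpha=0$ is the batch form of the classical bound for expert advice [2, 16]. A positive $\alpha$ discounts bad hypotheses, as in Catoni's localization [1]. A negative $\alpha$ makes the bound sensitive to the worst hypotheses.

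**Proof** For $u\in[0,1]$, let

$$A(u)=\ln\frac{1-u+ue^{-\alpha}}{1-u+ue^{-\beta}} .$$

This function is strictly increasing, with $A(0)=0$ and $A(\frac12)=\kappa(\alpha,\beta)$. Multiplying out gives

$$A(u)+A(1-u)=\beta-\alpha+\ln\frac{1+2u(1-u)(\cosh\alpha-1)}{1+2u(1-u)(\cosh\beta-1)} .$$

Since $\cosh\alpha\le\cosh\beta$, this is smallest at $u=\frac12$. Hence

$$F(u):=\frac{A(u)}{A(u)+A(1-u)}\le\frac{A(u)}{2\kappa(\alpha,\beta)} .$$

Moreover, $F$ is a continuous distribution function on $[0,1]$ with $F(1-u)=1-F(u)$.

Let $\ell_j(h)$ indicate an error on example $j$, and define probability weights on $G$ by

$$w_i(h)\propto\exp\Big(-\alpha\sum_{j<i}\ell_j(h)-\beta\sum_{j>i}\ell_j(h)\Big).$$

The algorithm draws $i$ uniformly from $\{1,\dots,n\}$, draws $\theta$ from $F$, and outputs the vote $(w_i,\theta)$. If hypotheses of total weight $u$ err on an example, the vote errs on it with probability $F(u)$ over $\theta$.

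The weights $w_i$ do not involve example $i$, so that example can serve as a test point. With $u_i=\sum_hw_i(h)\ell_i(h)$, we get

$$E\,e(f)=\frac1n\sum_iE\,F(u_i)\le\frac{E\sum_iA(u_i)}{2n\,\kappa(\alpha,\beta)} .$$

Finally, put

$$\Phi_i=\ln\sum_{h\in G}\exp\Big(-\alpha\sum_{j\le i}\ell_j(h)-\beta\sum_{j>i}\ell_j(h)\Big).$$

Then $A(u_i)=\Phi_i-\Phi_{i-1}$, so the sum telescopes to $\ln Z_\alpha-\ln Z_\beta$. $\square$

### 2.2 An observable bound

Say that $\nu\in[0,\frac12]$ *fits* a histogram $c$ at tolerance $\epsilon>0$ if both $c$ and $\bar c$ satisfy

$$c[r\pm\epsilon]\ \ge\ c[0,q-\epsilon]\;e^{m(I_\nu(q)-I_\nu(r))}\qquad\text{whenever }0\le q\le r\le2\nu-q .\tag{2}$$

We set $I_0(0)=0$, so $\nu=0$ always fits. Define

$$V_\epsilon(c)=\sup\{\nu:\ \nu\text{ fits }c\text{ at tolerance }\epsilon\}.$$

The derivative of $I_\nu(q)-I_\nu(r)$ in $\nu$ is $2\ln\frac{2\nu-q}{2\nu-r}\ge0$. Thus every nonnegative $\nu<V_\epsilon(c)$ fits.

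**Theorem 2.2** *(Voting Shell Bound) Let $H$ be finite and $\delta\in(0,1)$. Put*

$$n=\lfloor\sqrt m\rfloor,\qquad L=\ln\frac{8m^3(1+\ln|H|)}{\delta},\qquad\epsilon=7\sqrt{L/n}.$$

*There is a randomized algorithm that, given $H$, $\delta$ and $S$, outputs a vote $f$ such that, for all $D$,*

$$\Pr\big(e(f)\le V_\epsilon(c_S)+\epsilon\big)\ge1-\delta .$$

The algorithm uses the individual predictions of the hypotheses. Its guarantee uses only the histogram.

If $\epsilon>\frac12$, then $V_\epsilon=\frac12$ and there is nothing to prove. So assume $\tau:=\epsilon/7\le\frac1{14}$. Then $n\tau^2=L$ and $n\tau\ge28$. The algorithm has four steps.

1. Cut the first $n^2$ examples into blocks $T_1,\dots,T_n$ of size $n$. Let $R=\lceil\tau n\rceil$ and $B=n-R-1$. The first $B$ blocks form the *main part*. Abbreviate $K_{T_t}$ to $K_t$.

2. For integers $1\le t\le B$, $0\le j<m$ and $0\le k\le n$, form the *cell*
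$$G(t,j,k)=\{h\in H:\ K_1(h)+\dots+K_{t-1}(h)=j,\ \ K_i(h)\le k\text{ for }t<i\le B\}.$$
Form the same cells for $\bar H$. There are at most $2m^2$ cells, and a cell with index $t$ does not depend on $T_t$.

3. Give each nonempty cell $G$ with index $t$, and each admissible pair, the score
$$U(G,\alpha,\beta)=\frac{\frac1n\ln\big(Z_\alpha(G,T_t)/Z_\beta(G,T_t)\big)+2\beta\tau}{2\kappa(\alpha,\beta)} .$$
Let $U^*\ge0$ be the infimum of the scores. Choose a cell and a rational admissible pair with score at most $U^*+\tau$.

4. With this choice, run the algorithm of Lemma 2.1 independently on each of the next $R$ blocks. Among the resulting votes and the two constants, output one with the fewest errors on $T_n$.

At most $(\tau n+4)n\le2\tau m$ examples lie outside the main part. Consequently $Bn\ge(1-2\tau)m$ and $B\ge n/2$. Also, the error rate of any hypothesis on the main part is within $2\tau$ of its error rate on $S$.

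The analysis needs two lemmas. The first describes a typical sample. Its part (b) uses Markov's inequality over hypotheses in the manner of [10].

**Lemma 2.3** *(Typical sample) With probability at least $1-\frac34\delta$, the main part has both of the following properties.*

*(a) For every nonempty cell $G$ and every admissible pair, the algorithm of Lemma 2.1, run on $n$ fresh examples, has expected error at most $U(G,\alpha,\beta)$.*

*(b) For every $p$, at least half of the members of $H$ with error rate at most $p$ on the main part have error rate at most $p+\tau$ on every main block. The same holds for $\bar H$.*

**Proof** Fix the indices of a cell, and condition on all main blocks except its block $T_t$. This fixes $G$, which we may assume is nonempty. Let

$$M_\gamma=-\frac1{\gamma n}\ln\frac{Z_\gamma(G,T_t)}{|G|},$$

extended by continuity to $\gamma=0$ and $\gamma=\pm\infty$. This quantity lies in $[0,1]$ and is nonincreasing in $\gamma$, by the power mean inequality. Changing one example changes it by at most $1/n$.

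The function $EM_\gamma$ is continuous and monotone. We can therefore choose $n+1$ values of $\gamma$, running from $-\infty$ to $\infty$, whose consecutive expectations differ by at most $1/n$. At each of them, a deviation larger than $\frac34\tau$ has probability at most $2e^{-L}$. If no such deviation occurs, monotonicity gives

$$|M_\gamma-EM_\gamma|\le\tfrac34\tau+\tfrac1n\le\tau\qquad\text{for all }\gamma .$$

Then $\frac1n\ln(Z_\alpha/Z_\beta)=\beta M_\beta-\alpha M_\alpha$ is within $2\beta\tau$ of its mean, and Lemma 2.1 gives (a) for this cell. Summing over cells, (a) fails with probability at most $4m^2(n+1)e^{-L}\le\delta/2$.

For (b), condition on the main part up to order. It suffices to consider the at most $m$ possible error rates $p$. For each, the relevant set of hypotheses is now fixed. A member of this set exceeds $p+\tau$ on some block with probability at most $Be^{-2L}$. By Markov's inequality, more than half of them do so with probability at most $2Be^{-2L}$. The total failure probability is at most $4m^2e^{-2L}\le\delta/4$. $\square$

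The second lemma connects the scores to the histogram. It is a deterministic statement about the sample.

**Lemma 2.4** *(Moving between shells) If property (b) holds, then $\nu=\min\{U^*,\frac12\}$ fits $c_S$ at tolerance $\epsilon$.*

**Proof** Assume $\nu>0$ and write $I=I_\nu$. This function is symmetric about $\nu$, vanishes there, and has $I''\ge4$. For $0<q<\nu$, convexity gives $-I'(q)\ge I(q)/(\nu-q)\ge2I(q)$. Hence

$$I(q-\sigma)\ge(1+2\sigma)I(q)+2\sigma^2\qquad(0\le\sigma\le q\le\nu).\tag{3}$$

With $\psi(\gamma)=2\nu\ln\frac{1+e^{-\gamma}}2$, differentiation also gives

$$\psi(\gamma)+\gamma r\ge-I(r),\quad\text{with equality at }\gamma=\ln\frac{2\nu-r}{r}\qquad(0<r<2\nu).\tag{4}$$

We prove (2) for $c_S$. The proof for $\bar c_S$ is the same with $\bar H$ in place of $H$. Fix $q\le r\le2\nu-q$ with $c_S[0,q-\epsilon]\ge1$, so that $q\ge7\tau$. Put

$$k=\lfloor n(q-4\tau)\rfloor,\qquad q'=q-2\tau,\qquad g=I(q)-I(r),\qquad g'=I(q')-I(r).$$

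For $0\le t\le B$, define

$$W_t(j)=\{h\in H:\ K_1(h)+\dots+K_t(h)=j,\ \ K_i(h)\le k\text{ for }t<i\le B\}.$$

A hypothesis counted by $c_S[0,q-\epsilon]$ has error rate at most $q-5\tau$ on the main part. Property (b) therefore gives

$$|W_0(0)|\ge\tfrac12\,c_S[0,q-\epsilon].$$

*One block.* Suppose $W=W_{t-1}(j)$ is nonempty. Let $G=G(t,j,k)$ and $Z_\gamma=Z_\gamma(G,T_t)$. We claim that

$$\ln Z_\alpha+\alpha nr\ge\ln|W|+ng'\qquad\text{for every real }\alpha.\tag{5}$$

The members of $W$ belong to $G$ and make at most $k$ errors on $T_t$. So $\ln Z_\beta\ge\ln|W|-\beta k$ for $\beta>0$. Every score is at least $\nu$, and $2\nu\kappa(\alpha,\beta)=\psi(\alpha)-\psi(\beta)$. It follows that

$$\ln Z_\alpha+\alpha nr\ge\ln|W|+n\Delta,\qquad\Delta:=\big(\psi(\alpha)+\alpha r\big)-\big(\psi(\beta)+\beta q'\big).$$

This holds for all admissible pairs, and also for $\alpha=\beta>0$ because $k\le nq'$.

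Take $b=\ln\frac{2\nu-q'}{q'}>0$ and $\beta=\max\{|\alpha|,b\}$.

- If $|\alpha|\le b$, then $\Delta\ge g'$ by (4).
- If $\alpha\ge b$, then $\Delta=\alpha(r-q')$, which is at least its value at $\alpha=b$.
- If $\alpha\le-b$, then $\Delta=|\alpha|(2\nu-q'-r)$, which is at least its value at $\alpha=-b$.

This proves (5).

Let $N_l$ be the number of members of $G$ with $K_t=l$. We next find a distribution $P$ on $\{l:N_l>0\}$ such that

$$E_P\,l=nr,\qquad E_P\ln N_l\ge\ln|W|+ng'-\ln(n+1).\tag{6}$$

Letting $\alpha\to\pm\infty$ in (5) shows that $nr$ lies between the least and greatest values of $K_t$ on $G$. If it equals one of them, the same limit shows that a point mass satisfies (6). Otherwise, choose $\alpha$ so that $P(l)=N_le^{-\alpha l}/Z_\alpha$ has mean $nr$. Then $E_P\ln N_l$ equals $\ln Z_\alpha+\alpha nr$ minus the entropy of $P$. This entropy is at most $\ln(n+1)$, which gives (6).

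*All blocks.* With the sample still fixed, define a random walk. Set $J_0=0$ and $J_t=J_{t-1}+l$, where $l$ is drawn from the distribution just constructed for $W_{t-1}(J_{t-1})$. The hypotheses counted by $N_l$ all belong to $W_t(J_t)$. Thus the sets stay nonempty, and

$$E\ln|W_B(J_B)|\ge\ln c_S[0,q-\epsilon]-\ln2+Bng'-B\ln(n+1).$$

By (3), $g'\ge(1+4\tau)g+8\tau^2$. Since $(1-2\tau)(1+4\tau)\ge1$, we have $Bng'\ge mg+8BL$. Using $\ln(n+1)\le L$, we obtain

$$E\ln|W_B(J_B)|>\ln c_S[0,q-\epsilon]+mg+1 .$$

Each step of the walk lies in $[0,n]$ and has conditional mean $nr$. Therefore $J_B/(Bn)$ is within $\tau$ of $r$, except with probability at most $2e^{-2B\tau^2}\le2e^{-L}$. When it is, every member of $W_B(J_B)$ has training error within $3\tau$ of $r$. In all cases, $|W_B(J_B)|\le|H|$. Hence

$$E\ln|W_B(J_B)|\le\ln\max\{1,c_S[r\pm\epsilon]\}+2e^{-L}\ln|H| .$$

The last term is at most $1$. Combining the two estimates,

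$$\ln\max\{1,c_S[r\pm\epsilon]\}>\ln c_S[0,q-\epsilon]+mg\ge0,$$

which proves (2). $\square$

Only the usual amplification of confidence by repetition [4] remains.

**Proof** (of Theorem 2.2) Condition on a main part with the properties of Lemma 2.3. The $R$ votes in step 4 are independent and have a common expected error $\mu\le\min\{1,U^*+\tau\}$. By Markov's inequality, each has error above $\mu+2\tau$ with probability at most $1/(1+2\tau)\le e^{-\tau}$. All of them do so with probability at most $e^{-R\tau}\le e^{-L}$.

One of the constant classifiers has error at most $\frac12$. Moreover, all $R+2$ error rates measured on $T_n$ are accurate to within $\tau$, except with probability at most $2(R+2)e^{-2L}\le e^{-L}$. So, outside events of total probability at most $\frac34\delta+2e^{-L}\le\delta$,

$$e(f)\le\min\{U^*,\tfrac12\}+5\tau\le V_\epsilon(c_S)+\epsilon,$$

where the second inequality is Lemma 2.4. $\square$

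## 3 Lower Bounds

Could another learner support a smaller guarantee? We show that whenever $\nu$ fits a histogram, label noise at rate $\nu$ can reproduce that histogram closely.

**Theorem 3.1** *(Noise Lower Bound) Let $c$ be any histogram, let $\delta\in(0,1)$, and put $Q=8(m+1)/\delta$. Suppose that $m\epsilon^2\ge2\ln Q$ and that $\nu$ fits $c$ at tolerance $\epsilon$. Then there are a distribution $D$ and a finite hypothesis set $H'$ such that:*

1. *Every classifier has true error at least $\nu$.*
2. *With probability at least $1-\delta$, the histogram $c'$ of $H'$ on $S\sim D^m$ satisfies*
$$c(p)\le c'[p\pm4\epsilon]\quad\text{and}\quad c'(p)\le Q^6\,c[p\pm4\epsilon]\qquad\text{for all }p\in\{0,\tfrac1m,\dots,1\}.$$

The tolerance in Theorem 2.2 meets this condition, and $\nu$ can be taken arbitrarily close to $V_\epsilon(c)$. Consider any learner together with any error bound valid at confidence $1-\delta$. On this problem, with probability at least $1-2\delta$, it sees a histogram close to $c$ and reports at least $\nu$. We assume nothing about the form of its bound. The conclusion holds even for a learner that knows $D$.

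**Proof** An input consists of a uniform $\xi\in[0,1]$ and a finite string of independent fair bits. If $\xi<2\nu$, the example is *noisy* and its label is an independent fair coin. Otherwise its label is $0$. This proves the first claim.

Write $I=I_\nu$. For each level $p$ with $c(p)>0$, we create some *base hypotheses* and put $c(p)$ copies of each in $H'$. The copies can be made distinct on inputs of probability zero.

- If $p\le\nu-2\epsilon$, call $p$ *low* and set $q=p+\epsilon$. Create $\lceil Q^2e^{mI(q)}\rceil$ base hypotheses. Each predicts its own private bit on noisy examples and $0$ elsewhere.
- If $1-p\le\nu-2\epsilon$, call $p$ *high*. Apply the preceding construction to level $1-p$ of $\bar c$, and negate the hypotheses.
- Otherwise, call $p$ *middle*. Create one base hypothesis whose true error is the point of $[\nu,1-\nu]$ nearest to $p$. It predicts $1$ on a suitable interval of noiseless values of $\xi$, and $0$ elsewhere.

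High levels are symmetric to low levels. We describe the analysis for low levels and include both kinds in the union bounds. Note that $e^{-2m\epsilon^2}\le Q^{-4}$ and $m\epsilon\ge2$.

Except with probability $2(m+2)Q^{-4}$, the number of noisy examples is within $\epsilon m$ of $2\nu m$, and each middle hypothesis has training error within $3\epsilon$ of its level. Call this event $\mathcal E$.

Suppose there is a low level, and let $d=\lfloor2\nu m\rfloor\ge1$. The errors of the low base hypotheses on noisy examples are independent fair bits. For each such hypothesis, truncate its string of errors to length $d$, or extend it with new fair bits. Define its *proxy error* to be $2\nu/d$ times the sum of these $d$ bits.

The proxy errors are independent. Their possible values are spaced at most $\epsilon$ apart. On $\mathcal E$, each proxy is within $\epsilon+2/m\le2\epsilon$ of the corresponding training error.

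Let $\mathrm{kl}$ denote binary relative entropy. The probability of $j$ heads in $d$ fair tosses lies between $\frac1{d+1}$ and $1$ times $e^{-d\,\mathrm{kl}(j/d\|1/2)}$ [3]. Since $I(r)=2\nu\,\mathrm{kl}(\frac r{2\nu}\|\frac12)$, each possible value $r$ satisfies

$$\frac{e^{-mI(r)}}{m+1}\le\Pr(\text{proxy error}=r)\le2e^{-mI(r)} .$$

We draw three consequences.

First, for each low level there is a possible value $r\in[q,q+\epsilon]$, and it has $I(r)\le I(q)$. Some base hypothesis of that level attains it, except with probability $e^{-Q^2/(m+1)}\le e^{-Q}$. On $\mathcal E$, its $c(p)$ copies have training error within $4\epsilon$ of $p$. The total failure probability over levels is at most $(m+1)e^{-Q}$.

Second, by (3) and symmetry, $I(r)\ge I(q)+2\epsilon^2$ outside the interval $[q-\epsilon,\,2\nu-q+\epsilon]$. The probability that any base hypothesis has a proxy error outside the interval for its level is therefore at most $4(m+1)^2Q^{-2}$.

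Third, take a possible value $r$ inside this interval, and let $r'$ be the nearest point of $[q,2\nu-q]$. Then $I(r)\ge I(r')$. By (2), the expected number of copies from level $p$ with proxy error $r$ is at most

$$4Q^2c(p)\,e^{m(I(q)-I(r'))}\le4Q^2c[r'\pm\epsilon]\le4Q^2c[r\pm2\epsilon].$$

By Markov's inequality, all these numbers are at most $4Q^4c[r\pm2\epsilon]$, except with probability $(m+1)^2Q^{-2}$.

Each of the four failure probabilities is at most $\delta/4$. Suppose no failure occurs. The first consequence and $\mathcal E$ give $c(p)\le c'[p\pm4\epsilon]$ for all $p$.

For the other inequality, fix a training error $z$. A low or high level contributes to $c'(z)$ through at most $m+1$ proxy values, each contributing at most $4Q^4c[z\pm4\epsilon]$. A middle level contributes at most $c[z\pm4\epsilon]$. There are at most $m+1$ levels, and $4(m+1)^2Q^4\le Q^6$. $\square$

## 4 Discussion

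Theorems 2.2 and 3.1 identify what the histogram can guarantee about prediction. They do not determine the best bound for the training error minimizer itself. As with earlier shell bounds, the algorithm enumerates $H$. The constants in Theorem 2.2 require very large samples, and we do not know whether the rate $m^{-1/4}$ is necessary. Lemma 2.1 has no such slack.

### 4.1 An Example

Suppose the best hypothesis has training error $0.1$ and the worst has training error $0.3$. Take $q=0.1+\epsilon$ and $r$ just above $0.3+\epsilon$. The left side of (2) is zero and the right side is positive. So no $\nu>0.2+\epsilon$ fits, and Theorem 2.2 guarantees

$$e(f)\le0.2+2\epsilon,$$

whatever the counts in between.

Now suppose there are about $e^{3m(r-0.1)}$ hypotheses at each $r\in[0.1,0.3]$. Since $\mathrm{kl}(0.1\|0.3)\approx0.116$ is less than $0.6$, the shell bound of [10] cannot fall below $0.3-o(1)$. On the other hand, $-I'_{0.2}\le\ln3<3$ on this interval, so $\nu=0.2$ satisfies (1). By Corollary 4.1 below, the guarantee $0.2$ is optimal.

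The midpoint rule also holds in expectation at every sample size. Lemma 2.1 with $\alpha=-\beta$ gives

$$E\,e(f)\le\frac12E\Big[\min_{h\in H}\hat e_S(h)+\max_{h\in H}\hat e_S(h)\Big]+\frac{\ln|H|}{2m\beta},$$

and $\beta$ may be as large as we like.

### 4.2 Asymptotics

A *profile* is an upper semicontinuous function $s:[0,1]\to[0,\infty)\cup\{-\infty\}$ that is finite somewhere. A sequence of problems $(D_m,H_m)$ *has profile $s$* if, for each $r\in[0,1]$ and $\eta>0$, with probability tending to one,

$$s(r)-\eta\ \le\ \frac1m\ln c_S[r\pm\eta]\ \le\ \max_{|p-r|\le2\eta}s(p)+\eta .$$

This implies $\ln|H_m|=O(m)$, the regime called the local limit in [10]. Let $V(s)$ be the supremum of those $\nu\in[0,\frac12]$ for which both $s$ and its mirror image satisfy (1).

**Corollary 4.1** *(Exact limit) Let $s$ be any profile.*

1. *On every sequence of problems with profile $s$, the algorithm of Theorem 2.2 with $\delta=1/m$ satisfies $\Pr(e(f)>V(s)+\eta)\to0$ for each $\eta>0$.*
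2. *There is a sequence of problems with profile $s$ on which every classifier has true error at least $V(s)-o(1)$.*

**Proof** In the first claim, $\epsilon\to0$, and we may assume $V(s)<\frac12$. Take $V(s)<\nu'<\nu\le\frac12$. Some pair $q<r$ violates (1) at $\nu'$, say for $s$ itself. By monotonicity in $\nu$, it also violates (1) at $\nu$, with $r<2\nu-q$. For small $\eta$, continuity of $I_\nu$ and upper semicontinuity of $s$ give $q+2\eta\le r\le2\nu-q-2\eta$ and

$$s(q)-\eta+I_\nu(q+2\eta)-I_\nu(r)>\max_{|p-r|\le2\eta}s(p)+\eta .$$

Once $\epsilon\le\eta$, the pair $(q+2\eta,r)$ violates (2) with probability tending to one. In that event $V_\epsilon(c_S)\le\nu$, and Theorem 2.2 applies.

For the second claim, take $\epsilon=m^{-1/4}$ and

$$c_m(p)=\Big\lfloor\exp\Big(m\max_{|z-p|\le1/m}s(z)\Big)\Big\rfloor .$$

Let $\nu$ satisfy (1) for $s$ and its mirror image, and let $q\le r\le2\nu-q$. For large $m$, if $c_m[0,q-\epsilon]$ is positive, it is at most $(m+1)e^{ms(p)}$ for some $p\le q-\epsilon/2$. By (1) and (3),

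$$s(r)\ge s(p)+I_\nu(q)-I_\nu(r)+\epsilon^2/2 .$$

Also $c_m[r\pm\epsilon]\ge\frac12e^{ms(r)}$. Thus (2) holds once $e^{m\epsilon^2/2}\ge2(m+1)$, uniformly in $\nu$, and likewise for $\bar c_m$. Apply Theorem 3.1 with $\delta=1/m$ and such values $\nu\to V(s)$. Shifts of $4\epsilon$ and polynomial factors do not change the profile. $\square$

The limit can be compared directly with earlier shell bounds. Let $q_0$ be the smallest point where $s$ is finite. Those bounds cannot exclude a true error $r>q_0$ for which $s(r)>\mathrm{kl}(q_0\|r)$.

Suppose $q_0<V<\frac12$, where $V=V(s)$. Condition (1) gives $s(r)\ge I_V(q_0)-I_V(r)$ for $r$ near $V$. Now $I_V(q_0)$ is the relative entropy of $(q_0,2V-q_0,1-2V)$ with respect to $(V,V,1-2V)$. Merging the last two outcomes strictly reduces it, so $I_V(q_0)>\mathrm{kl}(q_0\|V)$. Hence $s(r)>\mathrm{kl}(q_0\|r)$ for some $r>V$. The voting bound is therefore strictly smaller for every such profile.

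A better analysis of selection cannot always close this gap. Take $\lceil m(10/9)^m\rceil$ hypotheses that err independently at rate $1/10$, as in the lower bound of [10]. Any selected or randomly drawn hypothesis has true error $1/10$. The shell counts are binomial, and the profile is

$$s(r)=\ln\tfrac{10}{9}-\mathrm{kl}(r\|\tfrac1{10})$$

where this is nonnegative (roughly $r\le0.26$), and $-\infty$ elsewhere. We have

$$(s+I_\nu)'(r)=\ln\frac{1-r}{9(2\nu-r)} .$$

For $\nu=1/18$ this is nonnegative on $(0,2\nu)$, and the mirror condition is vacuous. For larger $\nu$ it is negative near zero. So $V(s)=1/18$. On *every* sequence of problems with this profile, however the errors are correlated, the vote has error at most $1/18+o(1)$ with probability tending to one.

### 4.3 Connection with Refutation

A violation of (2) is evidence against the labels having noise rate $\nu$. Turning a test for randomness into a predictor goes back to Yao's hybrid argument [17], and Kothari and Livni [8] use this idea to derive agnostic learning from refutation. A region of mass $2\nu$ on which labels look random is also the extremal object in Holenstein's tight hard-core lemma [7]. In statistics, Mourtada, Vaškevičius and Zhivotovskiy [15] obtain localized guarantees for aggregation under squared loss.

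The general reductions lose polynomial factors, since they run the test many times. For tests based on the histogram of training errors, Corollary 4.1 shows that nothing is lost in the limit: a sample whose histogram rules out noise rate $\nu$ is also large enough to learn a classifier with error below $\nu$.

## References

[1] O. Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning.* IMS Lecture Notes 56, 2007.

[2] N. Cesa-Bianchi, Y. Freund, D. Haussler, D. Helmbold, R. Schapire and M. Warmuth. "How to Use Expert Advice." Journal of the ACM 44(3), 1997.

[3] T. Cover and J. Thomas. *Elements of Information Theory*, second edition, chapter 11. Wiley, 2006.

[4] D. Haussler, M. Kearns, N. Littlestone and M. Warmuth. "Equivalence of Models for Polynomial Learnability." Information and Computation 95, 1991.

[5] D. Haussler, M. Kearns, H. S. Seung and N. Tishby. "Rigorous Learning Curve Bounds from Statistical Mechanics." Machine Learning 25, 1996.

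[6] W. Hoeffding. "Probability Inequalities for Sums of Bounded Random Variables." Journal of the American Statistical Association 58, 1963.

[7] T. Holenstein. "Key Agreement from Weak Bit Agreement." STOC 2005.

[8] P. Kothari and R. Livni. "Improper Learning by Refuting." ITCS 2018.

[9] A. Lacasse, F. Laviolette, M. Marchand, P. Germain and N. Usunier. "PAC-Bayes Bounds for the Risk of the Majority Vote and the Variance of the Gibbs Classifier." NIPS 2006.

[10] J. Langford. "Improved Shell Bounds." Manuscript.

[11] J. Langford and D. McAllester. "Computable Shell Decomposition Bounds." COLT 2000.

[12] M. E. Mathiasen, J. Qian and N. Zhivotovskiy. "An Optimal Agnostic PAC Algorithm." arXiv:2608.06363, 2026.

[13] A. Maurer. "Generalization of the Gibbs Algorithm with High Probability at Low Temperatures." arXiv:2502.11071, 2025.

[14] C. McDiarmid. "On the Method of Bounded Differences." Surveys in Combinatorics, 1989.

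[15] J. Mourtada, T. Vaškevičius and N. Zhivotovskiy. "Local Risk Bounds for Statistical Aggregation." COLT 2023.

[16] V. Vovk. "Aggregating Strategies." COLT 1990.

[17] A. Yao. "Theory and Applications of Trapdoor Functions." FOCS 1982.

[18] T. Zrnic and W. Fithian. "A Flexible Defense Against the Winner's Curse." arXiv:2411.18569, 2024.
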